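\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\p{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\d{\,\mathrm{d}}
\def\id{\mathbf{1}}
\def\w{\mathbf{w}}
\def\q{\mathbf{q}}
\def\bb{\mathbf{b}}
\def\cL{\mathcal{L}}
\def\Pb{\overline{\Phi}}

\title{Multiplier adjustment of harmonic mean p-values\\ under Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harmonic mean $H$ of p-values has to be multiplied by some factor before it can be used as a p-value. We study the smallest such factor $\kappa$ for an arbitrary Gaussian copula, arbitrary weights, and any number of p-values. The main result is the inequality $1/2\le \kappa\,\E[H]\le c_*\approx 1.5545$, in which both constants are optimal. Consequently, if $H'$ is a single independent draw from the null distribution of $H$, then $c_*H/H'$ is a valid p-value at every significance level, however small. We also express $\kappa$, up to universal constants, in terms of the correlations and the weights. It follows that a multiplier free of the weights and of the number of p-values exists exactly when a bounded number of common factors explains a fixed share of the variance of every test statistic. For a stationary Gaussian sequence, this happens if and only if the sequence is not ergodic.
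\end{abstract}

\section{Preamble: Connection between merging p-values and Gaussian analysis}\label{sec:0}

This paper is about the correction that the harmonic mean of p-values needs when the test statistics are jointly normal. Before stating the problem, we describe the link with Gaussian analysis on which the proofs rest.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Pb=1-\Phi$. A normal test statistic with value $x$ has p-value $\Pb(x)$, so the harmonic mean is computed by averaging values of $f=1/\Pb$. For large $x$, $f(x)$ is asymptotically equivalent to
\begin{equation}\label{eq:g}
g(x)=\int_0^\infty t\,e^{tx-t^2/2}\d t=1+\frac{x\Phi(x)}{\phi(x)}.
\end{equation}
The function $g$ ties the harmonic mean to two lines of research.
\begin{enumerate}[(a)]
\item \emph{Rearrangement of eigenfunctions.} We have $g''(x)-xg'(x)=2g(x)$, so $g$ is a positive eigenfunction of the Ornstein--Uhlenbeck operator. An isoperimetric inequality turns an eigenvalue equation into an ordinary differential inequality for a quantile function. This method is due to \cite{PR72}, \cite{T76} and \cite{C82}; see \cite{BCF07} for Dirichlet eigenfunctions in Gauss space. We apply it to non-integrable functions on the whole space, where it compares the thresholds of a test at different significance levels.
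\item \emph{The second moment method.} The integral in \eqref{eq:g} is a mixture of likelihood ratios, in agreement with the Bayesian motivation of the harmonic mean in \cite{G58} and \cite{W19}. Second moments of such mixtures are a standard tool in signal detection \citep{IS03} and in multiplicative chaos \citep{K85,S16}. They involve only pairwise correlations, and they will give a formula for the order of the correction.
\end{enumerate}

\section{Introduction}\label{sec:1}

Let $U_1,\dots,U_n$ be standard uniform p-values for a global null hypothesis. Write $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the set of probability vectors in $\R^n$, and let $\Delta_n^+$ consist of those with positive entries. For $\w\in\Delta_n$, the harmonic mean p-value \citep{G58,W19} is
$$
H=\left(\frac{w_1}{U_1}+\dots+\frac{w_n}{U_n}\right)^{-1}.
$$
A random variable $P$ is a \emph{valid} p-value if $\p(P\le p)\le p$ for all $p\in(0,1)$. The \emph{multiplier} of $H$ is the smallest number $\kappa$ for which $\kappa H$ is valid, that is,
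$$
\kappa=\sup_{x>0}\frac{\p(H\le x)}{x}.
$$

For equal weights, the largest multiplier over all dependence structures is of order $\log n$ \citep{VW20}. \cite{CWWZ24} showed that $H$ is anti-conservative at every level under several dependence models, and they found two very different behaviours of the correction. Under independence it grows like $\log n$. Under a Clayton copula with parameter at least $1$, the factor $1.131$ is enough for all $n$ and all levels up to $0.1$. Their simulations for equicorrelated normal statistics show an inflation that varies with both the correlation and $n$. This raises two questions. How large is the correction under a given dependence structure? Which feature of the dependence keeps it bounded?

Most of the literature on dependent p-values lets the significance level tend to $0$; see \cite{LX20}, \cite{CLTW23}, \cite{CGSS25} and \cite{L26}. \cite{YX26} allow $n$ to grow in that limit, under conditions on the growth rate and on the joint tails. At a fixed level, \cite{O26} obtained limit theorems for the related Cauchy combination test in the equicorrelated normal model. None of these results determines $\kappa$ for a general correlation matrix.

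We answer the two questions for all Gaussian copulas. Throughout,
$$
U_i=\Pb(X_i),\quad i\in[n],\qquad (X_1,\dots,X_n)\sim \mathrm N(0,R),
$$
where $R=(\rho_{ij})$ is any correlation matrix, possibly singular. We write $\kappa(R,\w)$ when the model needs to be displayed. Two-sided p-values are treated in Remark \ref{rem:two}. With $Z$ denoting a standard normal random variable, define
$$
c_*=\E\left[\frac1{g(Z)}\right]=\int_\R\frac{\phi(z)^2}{\phi(z)+z\Phi(z)}\d z .
$$
The integral is finite because $g(z)\sim z^{-2}$ as $z\to-\infty$. Numerical integration gives $c_*\approx1.5545$; the proofs do not use this value. Our main result (Theorem \ref{th:mean}) is
\begin{equation}\label{eq:main}
\frac12\le \kappa\,\E[H]\le c_*\qquad\mbox{for all $n$, $R$ and $\w$},
\end{equation}
and neither constant can be improved.

The multiplier depends on probabilities of arbitrarily rare events, whereas $\E[H]$ is the mean of a random variable in $(0,1)$. Inequality \eqref{eq:main} says that the second determines the first within a factor $2c_*<3.11$. This has a direct use. An ordinary Monte Carlo p-value based on $N$ null draws is never below $1/(N+1)$. By \eqref{eq:main}, one null draw is enough to turn $H$ into a valid p-value that can be arbitrarily small (Corollary \ref{cor:one}).

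We then find the order of $\kappa$, and hence of $\E[H]$, for every $R$ and $\w$ (Theorem \ref{th:formula}). The formula is simplest when the weights are equal and the rows of $R$ are permutations of one another. In that case
\begin{equation}\label{eq:homog}
\kappa\asymp\inf_{k\in\N}\ k\Bigg(\frac1{n^2}\sum_{i,j}\rho_{ij}^k\Bigg)^{-1/k},
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between two positive universal constants, and $0^{-1/k}=\infty$. Finally, Theorem \ref{th:const} shows that the correction stays bounded precisely in the presence of common factors. The signs of the correlations play no role in this criterion.

Section \ref{sec:2} collects basic facts on reciprocal p-values. Section \ref{sec:3} compares thresholds at different levels and proves \eqref{eq:main}. The formula for $\kappa$ is in Section \ref{sec:4}, and constant multipliers are characterized in Section \ref{sec:5}. Section \ref{sec:6} contains examples, and Section \ref{sec:7} concludes.

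\section{Some observations on reciprocal p-values}\label{sec:2}

Choose unit vectors $v_1,\dots,v_n\in\R^d$ with $v_i\cdot v_j=\rho_{ij}$, and a standard normal vector $G$ in $\R^d$. We may assume $X_i=v_i\cdot G$. Then $1/H=S(G)$, where
$$
S(x)=\sum_{i=1}^n w_i f(v_i\cdot x),\qquad x\in\R^d.
$$
We often write $S$ for $S(G)$ inside expectations. Let $\cL=\Delta-x\cdot\nabla$ be the Ornstein--Uhlenbeck operator; in one dimension, $\cL u=(\phi u')'/\phi$. Put
$$
J(x)=\frac{(1+x^2)\Phi(x)+x\phi(x)}2 .
$$
Differentiation gives
\begin{equation}\label{eq:J}
J'=\phi g,\qquad \phi g'=2J,\qquad\mbox{and hence}\qquad \cL g=2g.
\end{equation}
Both $g$ and $J$ are positive, strictly increasing, and tend to $0$ at $-\infty$. Moreover, $g(0)=1$ and $J(0)=1/4$.

\begin{proposition}\label{prop:f}
The following statements hold.
\begin{enumerate}[(i)]
\item $\cL f\le 2f$ on $\R$, and $\cL S\le 2S$ on $\R^d$.
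\item $g(x)\le f(x)\le 1+\int_0^\infty(1+t)e^{tx-t^2/2}\d t$ for all $x\in\R$.
\item The function $\Pb g$ is increasing and tends to $1$ at $\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $h=\phi/\Pb$. Then $h(x)=\E[Z\mid Z>x]>x$ and
$$
h'(x)=h(x)(h(x)-x)=1-\mathrm{Var}(Z\mid Z>x).
$$
Hence $0<h'<1$, an inequality of \cite{S53}.

(i) From $f'=hf$ we get $\cL f=(h'+h^2-xh)f=2h'f\le2f$. Since each $v_i$ has norm $1$, we have $\cL S(x)=\sum_i w_i(\cL f)(v_i\cdot x)\le 2S(x)$.

(ii) Note that $\int_0^\infty e^{tx-t^2/2}\d t=\Phi(x)/\phi(x)$ and
$$
f(x)=1+h(x)\frac{\Phi(x)}{\phi(x)}=g(x)+(h(x)-x)\frac{\Phi(x)}{\phi(x)}.
$$
The lower bound follows from $h(x)>x$. For the upper bound, use $h(x)\le h(0)<1$ if $x\le0$, and $h(x)-x\le h(0)<1$ if $x\ge0$.

(iii) The function $\phi(f'g-fg')$ tends to $0$ at $-\infty$, and its derivative is $\phi(g\cL f-f\cL g)\le0$. Thus $f/g$ is decreasing. The limit follows from $x\Pb(x)/\phi(x)\to1$.
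\end{proof}

Multiplying the density of $G$ by $e^{tX_i-t^2/2}$ shifts $G$ by $tv_i$. Therefore, Proposition \ref{prop:f} (ii) gives, for every measurable $\psi:\R^d\to[0,1]$,
\begin{equation}\label{eq:shift}
\sum_{i=1}^n w_i\int_0^\infty t\,\E[\psi(G+tv_i)]\d t\ \le\ \E[\psi(G)S]\ \le\ 1+\sum_{i=1}^n w_i\int_0^\infty(1+t)\,\E[\psi(G+tv_i)]\d t .
\end{equation}
If $\psi$ is the acceptance probability of a test, the outer terms are integrated type-II errors.

The function $S$ is real analytic and unbounded, so its level sets are null sets. As $\R^d$ is connected, the distribution function of $S(G)$ is continuous, and it is strictly increasing on $(\inf S,\infty)$. Thus, for each $p\in(0,1)$ there is a unique \emph{threshold} $a_p$ with $\p(H\le a_p)=p$, and
$$
\kappa=\sup_{p\in(0,1)}\frac p{a_p}.
$$
It is convenient to index levels by $z_p=\Phi^{-1}(1-p)$. Define functions $Q$ and $M$ on $\R$ by
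$$
Q(z_p)=\frac1{a_p},\qquad M(z)=\int_{-\infty}^zQ(y)\phi(y)\d y=\E\big[S\id_{\{S\le Q(z)\}}\big].
$$
Then $Q\ge1$ is strictly increasing, and $Q(Z)$ is distributed as $1/H$. Taking expectations in $(\psi-\id_{\{S\le Q(z)\}})(S-Q(z))\ge0$ shows that
\begin{equation}\label{eq:bathtub}
M(z)\le\E[\psi(G)S]\qquad\mbox{whenever $0\le \psi\le 1$ and $\E[\psi(G)]\ge\Phi(z)$}.
\end{equation}

The next proposition supplies the extremal models for Section \ref{sec:3}. An analogous limit for the Cauchy combination statistic is in \citet[Proposition 3.2]{O26}.

\begin{proposition}\label{prop:extremal}
There is a sequence of equicorrelated models with equal weights and correlations $\rho_m\downarrow0$ whose harmonic means $H_m$ satisfy $\rho_m/H_m\to g(Z)$ in distribution.
\end{proposition}
\begin{proof}
Fix $\rho\in(0,1)$ and let $X_i=\sqrt\rho Z+\sqrt{1-\rho}Z_i$, where $Z,Z_1,Z_2,\dots$ are independent and standard normal. We have $\E[e^{tX_i-t^2/2}\mid Z]=e^{t\sqrt\rho Z-\rho t^2/2}$. By Proposition \ref{prop:f} (ii) and a change of variables,
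$$
g(Z)\le\rho\,\E[f(X_1)\mid Z]\le g(Z)+\sqrt\rho\,\frac{\Phi(Z)}{\phi(Z)}+\rho .
$$
The law of large numbers, applied conditionally on $Z$, gives $1/H\to\E[f(X_1)\mid Z]$ almost surely as $n\to\infty$. Take any $\rho_m\downarrow0$ and let $n_m$ grow fast enough.
\end{proof}

\section{Sharp bounds on the multiplier}\label{sec:3}

\subsection{Comparison of significance levels}

We use the Gaussian isoperimetric inequality \citep{B75,ST78}. Combined with the coarea formula, it states that every Lipschitz function $u:\R^d\to\R$ satisfies
\begin{equation}\label{eq:iso}
\E|\nabla u(G)|\ge\int_\R\phi\Big(\Phi^{-1}\big(\p(u(G)\le r)\big)\Big)\d r .
\end{equation}

\begin{lemma}\label{lem:ode}
The function $Q$ is locally Lipschitz, and $\phi Q'\le2M$ almost everywhere.
\end{lemma}
\begin{proof}
We may delete the p-values with zero weight. Fix $y<z$, and put
$$
s=Q(y),\qquad t=Q(z),\qquad A=\{s<S<t\},\qquad \eta(r)=\min\{(t-r)_+,\,t-s\}.
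$$
On $\{S\le t\}$, each $v_i\cdot x$ is bounded above, so the first and second derivatives of $S$ are bounded there. Hence the vector field $\eta(S)\nabla S$ is bounded and Lipschitz on $\R^d$. Gaussian integration by parts and Proposition \ref{prop:f} (i) yield
$$
\E\big[|\nabla S|^2\id_A\big]=\E[\eta(S)\,\cL S]\le2\E[\eta(S)S]\le2(t-s)M(z).
$$
For $r\in[s,t]$ we have $\Phi^{-1}(\p(S\le r))\in[y,z]$. Applying \eqref{eq:iso} to $u=\min\{\max\{S,s\},t\}$, we get
$$
\E\big[|\nabla S|\id_A\big]\ge(t-s)\min_{[y,z]}\phi .
$$
Since $\p(G\in A)=\Phi(z)-\Phi(y)$, the two displays and the Cauchy--Schwarz inequality give
$$
Q(z)-Q(y)\le\frac{2M(z)\,(\Phi(z)-\Phi(y))}{\min_{[y,z]}\phi^2}.
$$
Thus $Q$ is locally Lipschitz. Divide by $z-y$ and let $y\uparrow z$ to finish the proof.
\end{proof}

For $p\in(0,1)$, define
$$
K(p)=\frac{M(z_p)}{J(z_p)}=\frac{\E\big[H^{-1}\id_{\{H\ge a_p\}}\big]}{J(z_p)} .
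$$
This number depends only on the values of $H$ that are not significant at level $p$. The next theorem shows that it is a valid multiplier at all smaller levels.

\begin{theorem}\label{th:levels}
For every correlation matrix and all weights, $K$ is non-decreasing on $(0,1)$, and
\begin{equation}\label{eq:levels}
\frac1{a_p}\le K(p_0)\,g(z_p)\le\frac{K(p_0)}p\qquad\mbox{for }0<p\le p_0<1 .
\end{equation}
In particular, $\p(K(p_0)H\le p)\le p$ for all $p\le p_0$. For no $p_0$ can $K(p_0)$ be replaced in this statement by $cK(p_0)$ with a constant $c<1$ that is the same for all models.
\end{theorem}
\begin{proof}
Let $D=QJ-Mg$, which is locally Lipschitz. Since $Q$ is bounded near $-\infty$, we have $D(z)\to0$ as $z\to-\infty$. By \eqref{eq:J}, $QJ'=Q\phi g=M'g$. Hence, by \eqref{eq:J} and Lemma \ref{lem:ode},
$$
D'=Q'J-Mg'=J\left(Q'-\frac{2M}\phi\right)\le0\quad\mbox{almost everywhere.}
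$$
Therefore $D\le0$. This means that $Q\le gM/J$, and also that $(M/J)'=\phi D/J^2\le0$. Since $z_p$ decreases in $p$, we obtain the monotonicity of $K$ and the first inequality in \eqref{eq:levels}. The second inequality is $g\le f$.

Along the sequence in Proposition \ref{prop:extremal}, quantiles converge, so $\rho_mQ(z)\to g(z)$ for every $z$. Dominated convergence gives $\rho_mM(z)\to J(z)$, that is, $\rho_mK(p_0)\to1$. Thus $p/(a_pK(p_0))\to p\,g(z_p)$, and this limit tends to $1$ as $p\downarrow0$ by Proposition \ref{prop:f} (iii).
\end{proof}

For $p>1/2$, we have $p/a_p\le1/a_{1/2}\le K(1/2)g(0)=K(1/2)$. Together with \eqref{eq:levels}, this gives
\begin{equation}\label{eq:half}
\kappa\le K(1/2)=4M(0).
\end{equation}

\subsection{The multiplier and the mean}

The proof of \eqref{eq:main} needs one elementary inequality.

\begin{lemma}\label{lem:elem}
For all $p\in(0,1)$, we have $c_*\,p\,g(z_p)+p^2\le c_*$.
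\end{lemma}
\begin{proof}
By \eqref{eq:g}, $\E[e^{-2Z}g(Z)]=\int_0^\infty te^{2-2t}\d t=e^2/4$. The Cauchy--Schwarz inequality gives
$$
c_*\ge\frac{(\E[e^{-Z}])^2}{\E[e^{-2Z}g(Z)]}=\frac4e>1.47 .
$$
Let $y=-z_p$, so that $p=\Phi(y)$. By \eqref{eq:g}, $\Phi(y)g(-y)+\Pb(y)g(y)=1$. The claim is therefore
$$
\Phi(y)^2\le c_*\Pb(y)g(y).
$$
If $y\le0$, then $\ell(t)=e^{ty-t^2/2}\le1$ for $t\ge0$, so $t\ge\int_0^t\ell$. Hence
$$
g(y)\ge\frac12\left(\int_0^\infty\ell(t)\d t\right)^2=\frac{\Phi(y)^2}{2\phi(y)^2}\ge\pi\Phi(y)^2,
$$
and the claim follows from $\Pb(y)\ge1/2$. For $y\ge 0$ we use Proposition \ref{prop:f} (iii). If $0\le y\le1$, then $\Phi(y)^2<0.71<c_*/2=c_*\Pb(0)g(0)\le c_*\Pb(y)g(y)$. If $y\ge1$, then $c_*\Pb(y)g(y)\ge c_*\Pb(1)g(1)>0.7c_*>1$.
\end{proof}

\begin{theorem}\label{th:mean}
For every $n$, every correlation matrix $R$ and every $\w\in\Delta_n$,
$$
\p(H\le x)\le\frac{c_*\,x}{\E[H]}\qquad\mbox{for all }x>0 .
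$$
Moreover, $1/2\le\kappa\,\E[H]\le c_*$, and both constants are optimal.
\end{theorem}
\begin{proof}
Fix $p\in(0,1)$, and put $z=z_p$ and $\tau=Q(z)/g(z)$. By Theorem \ref{th:levels},
$$
\frac{M(y)}{J(y)}\ge\frac{M(z)}{J(z)}\ge\tau\qquad\mbox{for }y\le z .
$$
Thus $N=M-\tau J$ is non-negative on $(-\infty,z]$. It tends to $0$ at $-\infty$, and $N'=(Q-\tau g)\phi$. We use the inequality $1/a-1/b\ge(b-a)/b^2$ for $a,b>0$ and then integrate by parts:
$$
\int_{-\infty}^z\left(\frac1{\tau g}-\frac1Q\right)\phi\d y
\ge\int_{-\infty}^z\frac{N'}{Q^2}\d y
=\frac{N(z)}{Q(z)^2}+\int_{-\infty}^z\frac{2NQ'}{Q^3}\d y\ge0 .
$$
Since $Q$ is increasing, it follows that
$$
\E[H]=\int_{-\infty}^z\frac\phi Q\d y+\int_z^\infty\frac\phi Q\d y\le\frac{c_*}\tau+\frac p{Q(z)}=a_p\big(c_*g(z_p)+p\big).
$$
By Lemma \ref{lem:elem}, $(p/a_p)\E[H]\le c_*$. Taking the supremum over $p$ gives $\kappa\E[H]\le c_*$, which is the first assertion.

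For the lower bound, $\E[H]=\int_0^\infty\p(H>x)\d x\ge\int_0^{1/\kappa}(1-\kappa x)\d x=1/(2\kappa)$. Equality holds if $U_1=\dots=U_n$.

Finally, let $\kappa_m$ be the multipliers along the sequence in Proposition \ref{prop:extremal}. Fatou's lemma gives $\liminf_m\E[H_m]/\rho_m\ge c_*$. Convergence of quantiles gives $\liminf_m\rho_m\kappa_m\ge p\,g(z_p)$ for every $p$, and the right side tends to $1$ as $p\downarrow0$. Hence $\kappa_m\E[H_m]\to c_*$.
\end{proof}

With Markov's inequality, Theorem \ref{th:mean} locates the threshold at each fixed level:
$$
\frac{p}{c_*}\,\E[H]\le a_p\le\frac{\E[H]}{1-p}.
$$
It also shows that a diverging multiplier is never a problem of the far tail alone. If $\kappa\to\infty$ along a sequence of Gaussian models, then $\E[H]\to0$. The type-I error rate of $cH$ then tends to $1$ for every constant $c$ and every fixed level.

\subsection{Calibration by one null draw}

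The bound in Theorem \ref{th:mean} is linear in $x$. For this reason, $\E[H]$ can be replaced by an unbiased estimate without any allowance for the estimation error.

\begin{corollary}\label{cor:one}
Let $H'$ be a positive random variable, independent of $H$, with $\E[H']\le\E[H]$. Then $c_*H/H'$ is a valid p-value. In particular, $H'$ may be one independent copy of $H$, or the average of several.
\end{corollary}
\begin{proof}
Conditioning on $H'$ and applying Theorem \ref{th:mean}, we get $\p(H\le pH'/c_*)\le p\,\E[H']/\E[H]\le p$.
\end{proof}

If $R$ is known, $H'$ can be simulated. If an independent null replicate of the test statistics is available, then $R$ need not be known or estimated. The random multiplier is rarely much too large: when $H'$ is a single copy of $H$, Theorem \ref{th:mean} gives $\p(c_*/H'\ge t\kappa)\le c_*/t$ for all $t>0$.

\begin{remark}[Two-sided p-values]\label{rem:two}
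Let $H_2$ be the weighted harmonic mean of $V_i=2\Pb(|X_i|)$, $i\in[n]$. Let $\widetilde H$ be that of the $2n$ one-sided p-values $\Pb(\pm X_i)$, with weights $w_i/2$. Then $1/\widetilde H=\sum_iw_i\{1/V_i+1/(2-V_i)\}$, so
$$
\frac{H_2}2\le\frac{H_2}{1+H_2}\le\widetilde H\le H_2 .
$$
Since singular correlation matrices are allowed, Theorem \ref{th:mean} applies to $\widetilde H$. We obtain
$$
\p(H_2\le x)\le\frac{c_*x}{\E[H_2/(1+H_2)]},
$$
and $c_*(1+H_2')H_2/H_2'$ is valid for an independent copy $H_2'$ of $H_2$. The multipliers of $H_2$ and $\widetilde H$ differ by a factor of at most $2$. Hence the results below, applied to the $2n$ statistics $\pm X_i$, also determine the order of the two-sided multiplier.
\end{remark}

\begin{remark}[Role of the assumptions]
The upper bound in \eqref{eq:main} fails for general copulas, with any constant. Under an equal mixture of the independence and comonotonicity copulas, with equal weights, $\E[H]\ge1/4$ while $\kappa\to\infty$.

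It also fails under Gaussian copulas for each generalized mean $(n^{-1}\sum_iU_i^r)^{1/r}$ with $r<-1$. This mean is at most $n^{-1/r}\min_iU_i$. For a common correlation $\rho\in(0,1)$, we have $\p(\min_iU_i\le x)\sim nx$ as $x\downarrow0$ by tail independence \citep{S60}. So the multiplier is at least $n^{1+1/r}$, whereas the expectation of the mean tends to $1/2$ as $\rho\uparrow1$.
\end{remark}

\begin{remark}[Risk aggregation]
The losses $Y_i=1/U_i$ are Pareto with tail index $1$, and $1/H=\sum_iw_iY_i$ is a portfolio loss. The ratio of its Value-at-Risk at level $1-p$ to that of $Y_1$ is $p/a_p$. Thus $\kappa$ is the largest diversification penalty over all levels, for the kind of losses studied by \cite{CEW25}. Theorems \ref{th:mean} and \ref{th:formula} quantify this penalty under every Gaussian copula.
\end{remark}

\section{Multiplier for a given correlation matrix}\label{sec:4}

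We now express the order of $\kappa$ through $R$ and $\w$. Call $\bb\in[0,\infty)^n$ \emph{feasible} for $R$ if
$$
\sum_{i,j}q_iq_j\exp(b_ib_j\rho_{ij})\ge e\qquad\mbox{for all }\q\in\Delta_n,
$$
and define
$$
\Lambda(R,\w)=\inf\left\{\sum_{i=1}^nw_ib_i^2:\ \bb\mbox{ is feasible for }R\right\}.
$$
The double sum is the second moment of the likelihood ratio $\sum_iq_i\exp(b_iX_i-b_i^2/2)$. Taking $\q$ to be a vertex of $\Delta_n$ shows that a feasible $\bb$ has $b_i\ge1$ for all $i$.

A simpler quantity is often sufficient. Let
$$
\mu_k=\mu_k(R,\w)=\sum_{i,j}w_iw_j\rho_{ij}^k,\qquad k\in\N .
$$
By the Schur product theorem $\mu_k\ge0$, and clearly $\mu_2\ge1/n$. Hence there is a unique $\lambda=\lambda(R,\w)>0$ with
\begin{equation}\label{eq:lambda}
\sum_{i,j}w_iw_j\exp(\lambda\rho_{ij})=1+\sum_{k\ge1}\frac{\lambda^k\mu_k}{k!}=e .
\end{equation}

\begin{proposition}\label{prop:lambda}
Let $\lambda=\lambda(R,\w)$ and $\lambda_0=\inf_{k\in\N}k\mu_k^{-1/k}$. Then
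$$
\frac{\lambda_0}{2e}\le\lambda\le2\lambda_0\qquad\mbox{and}\qquad\frac12\log\frac1{\mu_2}\le\lambda\le\frac2{\sqrt{\mu_2}} .
$$
\end{proposition}
\begin{proof}
By \eqref{eq:lambda}, $\lambda^k\mu_k\le2\,k!\le(2k)^k$ for every $k$. This gives both upper bounds. Since $\mu_k\le(k/\lambda_0)^k\le k!\,(e/\lambda_0)^k$, the power series in \eqref{eq:lambda} is at most $2<e$ at the point $\lambda_0/(2e)$. Since $\mu_1\le\sqrt{\mu_2}$ and $\mu_k\le\mu_2\le1$ for $k\ge2$, the series at $t=\frac12\log(1/\mu_2)$ is at most $1+t\sqrt{\mu_2}+\mu_2e^t\le2+1/e<e$. The lower bounds follow.
\end{proof}

In particular, $\lambda^*(R)=\sup_{\q\in\Delta_n}\lambda(R,\q)$ is finite. The vector with all entries equal to $\sqrt{\lambda^*(R)}$ is feasible, so
\begin{equation}\label{eq:Llambda}
\Lambda(R,\w)\le\lambda^*(R).
\end{equation}

To bound $\kappa$ from above, we turn a feasible vector into a test and insert the test in \eqref{eq:shift}. A comparison between the smallest second moment of a mixture likelihood and Gaussian testing appears in the recent preprint \cite{A26}, and we claim no novelty for this principle. We give a direct proof of the form needed here. Its estimate for small values of a polynomial is in the spirit of Cartan's lemma and of \cite{CW01}.

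\begin{lemma}\label{lem:test}
Let $\theta_1,\dots,\theta_n\in\R^d$ satisfy $\sum_{i,j}q_iq_je^{\theta_i\cdot\theta_j}\ge e$ for all $\q\in\Delta_n$. There is a measurable $\psi:\R^d\to[0,1]$ such that
$$
\E[\psi(G)]\ge\frac12\qquad\mbox{and}\qquad\E[\psi(G+s\theta_i)]\le\left(\frac{80}s\right)^3\quad\mbox{for all $s>0$ and $i\in[n]$}.
$$
\end{lemma}
\begin{proof}
Let $\q$ minimize the double sum, and denote the minimum by $1+\chi$, so that $\chi\ge e-1$. Define homogeneous polynomials on $\mathbb C^d$ by
$$
P_k(z)=\frac1{k!}\sum_{j=1}^nq_j(\theta_j\cdot z)^k,\qquad k\in\N,
$$
where the dot product is extended bilinearly. The first-order condition at $\q$ is $\sum_jq_je^{\theta_i\cdot\theta_j}\ge1+\chi$ for all $i$, that is, $\sum_{k\ge1}P_k(\theta_i)\ge\chi$. Hence, for each $i$, there is $k=k(i)$ with
\begin{equation}\label{eq:large}
P_k(\theta_i)\ge2^{-k}\chi .
\end{equation}

Let $W=G+\mathrm iG'$, where $G'$ is an independent copy of $G$. For $\theta,\theta'\in\R^d$ and real $s,t$, we have $\E[\exp(s\,\theta\cdot W+t\,\theta'\cdot\overline W)]=\exp(2st\,\theta\cdot\theta')$. Comparing coefficients gives $\E[(\theta\cdot W)^k(\theta'\cdot\overline W)^k]=k!\,(2\theta\cdot\theta')^k$, and therefore $\sum_{k\ge1}2^{-k}\E|P_k(W)|^2=\chi$. By Markov's inequality, the set
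$$
\mathcal B=\Big\{z\in\mathbb C^d:\ \sum_{k\ge1}2^{-k}|P_k(z)|^2\le12\chi\Big\}
$$
satisfies $\p(W\in\mathcal B)\ge11/12$.

Next, fix $i$ and $s>0$, and let $k=k(i)$. Let $\zeta$ be uniform on the unit circle and independent of $W$. For any complex $c\ne0$, we have $|1-c\zeta|\ge|\sin\arg(c\zeta)|$. Since $\sin u\ge2u/\pi$ on $[0,\pi/2]$, this gives $\E|1-c\zeta|^{-1/2}\le2$, which is also true for $c=0$. Given $W$, we can factorize
$$
P_k(s\theta_i+\zeta W)=s^kP_k(\theta_i)\prod_{l=1}^k(1-c_l\zeta),
$$
where the complex numbers $c_l$ do not depend on $\zeta$. The inequality between geometric and arithmetic means gives $\prod_l|1-c_l\zeta|^{-1/(2k)}\le k^{-1}\sum_l|1-c_l\zeta|^{-1/2}$. As $\zeta W$ is distributed as $W$, we deduce from \eqref{eq:large} that
$$
\E|P_k(s\theta_i+W)|^{-1/(2k)}\le2\big(s^k2^{-k}\chi\big)^{-1/(2k)} .
$$
On $\mathcal B$ we have $|P_k|\le(12\chi2^k)^{1/2}$. By Markov's inequality and $12/\chi<8$,
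$$
\p(s\theta_i+W\in\mathcal B)\le2\left(\frac{12}\chi\right)^{1/(4k)}\left(\frac{2^{3/2}}s\right)^{1/2}\le\left(\frac{32}s\right)^{1/2}.
$$

It remains to improve the rate of decay, which we do by splitting the observation into six. Let $G_1,\dots,G_6,G_1',\dots,G_6'$ be independent copies of $G$, let $\widehat G=(G_1+\dots+G_6)/6$, and define
$$
\psi(x)=\p\left(\frac x{\sqrt6}+G_l-\widehat G+\mathrm iG_l'\in\mathcal B\ \mbox{ for all }l\in[6]\right).
$$
The vector $G/\sqrt6$ is distributed as $\widehat G$, and $\widehat G$ is independent of $(G_l-\widehat G)_{l\in[6]}$. So for $x=G+\theta$, the six vectors above are independent copies of $\theta/\sqrt6+W$. Hence $\E[\psi(G)]\ge(11/12)^6\ge1/2$ and $\E[\psi(G+s\theta_i)]\le(32\sqrt6/s)^3\le(80/s)^3$.
\end{proof}

\begin{theorem}\label{th:formula}
For every $n$, every correlation matrix $R$ and every $\w\in\Delta_n^+$,
$$
\frac1{44}\max\{\Lambda(R,\w),\lambda(R,\w)\}\le\kappa(R,\w)\le4\cdot10^4\,\Lambda(R,\w).
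$$
In particular, $\kappa(R,\w)\asymp1/\E[H]\asymp\Lambda(R,\w)$.
\end{theorem}
\begin{proof}
We begin with the upper bound. Let $\bb$ be feasible, and take $\psi$ from Lemma \ref{lem:test} with $\theta_i=b_iv_i$. By \eqref{eq:bathtub}, \eqref{eq:shift} and $b_i\ge1$,
\begin{align*}
M(0)\le\E[\psi(G)S]&\le1+\sum_{i=1}^nw_i\int_0^\infty(1+t)\min\left\{1,\left(\frac{80b_i}t\right)^3\right\}\d t\\
&=1+\sum_{i=1}^nw_i\big(120b_i+9600b_i^2\big)\le10^4\sum_{i=1}^nw_ib_i^2 .
\end{align*}
Now apply \eqref{eq:half} and take the infimum over $\bb$.

For the lower bounds, let $A=\{x:S(x)\le1/a_{1/11}\}$, so that $\p(G\notin A)=1/11$. The functions $\beta_i(t)=\p(G+tv_i\in A)$ are continuous. By \eqref{eq:shift} with $\psi=\id_A$,
\begin{equation}\label{eq:low1}
\sum_{i=1}^nw_i\int_0^\infty t\beta_i(t)\d t\le\frac1{a_{1/11}}\le11\kappa .
\end{equation}
For any $\bb\in[0,\infty)^n$ and $\q\in\Delta_n$, the Cauchy--Schwarz inequality gives
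\begin{equation}\label{eq:low2}
\sum_{i=1}^nq_i(1-\beta_i(b_i))=\E\left[\id_{\{G\notin A\}}\sum_{i=1}^nq_ie^{b_iX_i-b_i^2/2}\right]\le\Bigg(\frac1{11}\sum_{i,j}q_iq_je^{b_ib_j\rho_{ij}}\Bigg)^{1/2}.
\end{equation}

First take $b_i=\inf\{t\ge0:\beta_i(t)\le1/2\}$, which is finite by \eqref{eq:low1}. The left side of \eqref{eq:low2} is then at least $1/2$ for every $\q$. So the double sum is at least $11/4>e$, and $\bb$ is feasible. Since $\beta_i>1/2$ on $[0,b_i)$, \eqref{eq:low1} yields $\sum_iw_ib_i^2/4\le11\kappa$. Thus $\Lambda(R,\w)\le44\kappa$.

Next take $\q=\w$ and $b_1=\dots=b_n=t$ with $t^2\le\lambda(R,\w)$. By \eqref{eq:low2}, $\sum_iw_i\beta_i(t)\ge1-\sqrt{e/11}>1/2$. Inserting this in \eqref{eq:low1} gives $\lambda(R,\w)/4\le11\kappa$.
\end{proof}

The constants in Theorem \ref{th:formula} are crude. The theorem serves to identify the order of the correction; for a numerical calibration one should use Section \ref{sec:3}.

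\begin{corollary}\label{cor:lambda}
For every $R$, we have $\sup_{\w\in\Delta_n}\kappa(R,\w)\asymp\lambda^*(R)$. If the rows of $R$ are permutations of one another and the weights are equal, then $\kappa(R,\w)\asymp\lambda(R,\w)$, and \eqref{eq:homog} holds.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:formula} and \eqref{eq:Llambda} to the p-values with positive weight. This gives
\begin{equation}\label{eq:sandwich}
\frac{\lambda(R,\w)}{44}\le\kappa(R,\w)\le4\cdot10^4\,\lambda^*(R)\qquad\mbox{for all }\w\in\Delta_n,
\end{equation}
and hence the first claim. Under the assumption on the rows, the matrix $(e^{t\rho_{ij}})$ is positive semidefinite with constant row sums for every $t>0$. Its quadratic form on $\Delta_n$ is therefore minimized by equal weights, so $\lambda(R,\w)=\lambda^*(R)$. Formula \eqref{eq:homog} follows from Proposition \ref{prop:lambda}.
\end{proof}

\section{Existence of a constant multiplier}\label{sec:5}

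We can now say when the correction stays bounded. We say that $R$ has a \emph{$(k,\delta)$-factor structure} if, possibly on a larger probability space, there are at most $k$ independent standard normal factors $Z_l$, jointly normal with $X_1,\dots,X_n$, such that
$$
\sum_l\mathrm{corr}(X_i,Z_l)^2\ge\delta\qquad\mbox{for all }i\in[n].
$$
That is, the factors explain a share of at least $\delta$ of the variance of each statistic. The residuals may be correlated in any way.

\begin{theorem}\label{th:const}
Let $\mathcal R$ be a family of correlation matrices of arbitrary sizes. The following statements are equivalent.
\begin{enumerate}[(i)]
\item There is a constant $c$ such that $cH$ is valid for all $R\in\mathcal R$ and all weights.
\item There are $x>0$ and $p<1$ such that $\p(H\le x)\le p$ for all $R\in\mathcal R$ and all weights.
\item The sum $\sum_{i,j}w_iw_j\rho_{ij}^2$ is bounded away from $0$ over all $R\in\mathcal R$ and all weights.
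\item There are $k\in\N$ and $\delta>0$ such that every $R\in\mathcal R$ has a $(k,\delta)$-factor structure.
\end{enumerate}
Under (iv), the constant in (i) can be taken to be a universal multiple of $\sqrt k/\delta$.
\end{theorem}
\begin{proof}
\underline{(i)$\Leftrightarrow$(ii)}: Clearly (i) implies (ii). If (ii) holds, then $\E[H]\ge x(1-p)$, and Theorem \ref{th:mean} gives $\kappa\le c_*/(x(1-p))$.

\underline{(i)$\Leftrightarrow$(iii)}: Let $\sigma(R)=\min_{\w\in\Delta_n}\mu_2(R,\w)$. By \eqref{eq:sandwich} and Proposition \ref{prop:lambda},
\begin{equation}\label{eq:sigma}
\frac1{88}\log\frac1{\mu_2(R,\w)}\le\kappa(R,\w)\le\frac{8\cdot10^4}{\sqrt{\sigma(R)}} .
\end{equation}

\underline{(iv)$\Rightarrow$(iii)}: After enlarging $d$, we may write $Z_l=e_l\cdot G$ with orthonormal vectors $e_l$. Let $T=\sum_iw_iv_iv_i^\top$. Then $\sum_le_l^\top Te_l\ge\delta$, and so
$$
\mu_2(R,\w)=\mathrm{tr}(T^2)\ge\sum_l(e_l^\top Te_l)^2\ge\delta^2/k .
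$$
With \eqref{eq:sigma}, this also proves the last assertion.

\underline{(iii)$\Rightarrow$(iv)}: Let $\w$ attain $\sigma=\sigma(R)$, and define $T$ as above. The first-order condition at $\w$ is $v_i^\top Tv_i=\sum_jw_j\rho_{ij}^2\ge\sigma$ for all $i$. The matrix $T$ is positive semidefinite with trace $1$, so at most $2/\sigma$ of its eigenvalues exceed $\sigma/2$. Let $e_l$ be orthonormal eigenvectors for these eigenvalues, and put $Z_l=e_l\cdot G$. Then
$$
\sigma\le v_i^\top Tv_i\le\sum_l(v_i\cdot e_l)^2+\frac\sigma2 .
$$
Thus $R$ has a $(\lfloor2/\sigma\rfloor,\sigma/2)$-factor structure.
\end{proof}

Independence is therefore only one of many models with a diverging correction. For stationary sequences the dividing line is ergodicity. Recall that a stationary Gaussian sequence is ergodic if and only if its spectral measure has no atoms \citep{M49}.

\begin{corollary}\label{cor:stat}
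Let $X_1,X_2,\dots$ be a stationary Gaussian sequence with standard normal margins. Let $H_n$ be the harmonic mean of the first $n$ p-values with equal weights.
\begin{enumerate}[(i)]
\item If the sequence is not ergodic, then there is a constant $c$ such that $cH_n$ is valid for all $n$.
\item If the sequence is ergodic, then $\p(cH_n\le p)\to1$ for every $c>0$ and every $p\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\nu$ be the spectral measure on $(-\pi,\pi]$. For the first $n$ statistics and any weights,
$$
\mu_2=\iint\Bigg|\sum_{j=1}^nw_je^{\mathrm ij(s-t)}\Bigg|^2\nu(\mathrm ds)\,\nu(\mathrm dt).
$$
The diagonal $s=t$ contributes $\sum_s\nu(\{s\})^2$. If $\nu$ has an atom, Theorem \ref{th:const} gives (i). If $\nu$ has no atoms, the diagonal is a null set. For equal weights, the integrand is at most $1$ and tends to $0$ off the diagonal, so $\mu_2\to0$. Then $\kappa\to\infty$ by \eqref{eq:sigma}, and $\E[H_n]\to0$ by Theorem \ref{th:mean}. This gives (ii).
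\end{proof}

\section{Examples}\label{sec:6}

\begin{example}[Independence]
If $R$ is the identity matrix, minimizing over $\q$ shows that $\bb$ is feasible if and only if $\sum_i(e^{b_i^2}-1)^{-1}\le(e-1)^{-1}$. This condition holds for $b_i^2=1+\log(1/w_i)$, and it implies $\sum_ie^{-b_i^2}\le1$. By Gibbs' inequality and $b_i\ge1$, Theorem \ref{th:formula} becomes
$$
\kappa\asymp1+\sum_{i=1}^nw_i\log\frac1{w_i}.
$$
Equal weights recover the known rate $\log n$ \citep{W19,CWWZ24}. In general, $\Lambda(R,\w)$ can be read as an entropy of the weights that takes the correlations into account.
\end{example}

\begin{example}[Correlated blocks]
Take $B$ independent blocks of size $N\ge2$, with correlation $\rho\in(0,1]$ inside each block and equal weights. With $n=BN$, equation \eqref{eq:lambda} reads
$$
\frac{e^\lambda}n+\frac{N-1}ne^{\lambda\rho}+1-\frac1B=e .
$$
Its solution lies between $\min\{\log n,\log(1+B/2)/\rho\}$ and $\min\{\log(en),\log(2eB)/\rho\}$. By Corollary \ref{cor:lambda},
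$$
\kappa\asymp\min\left\{\log n,\ \frac{\log(2B)}\rho\right\}.
$$
The case $B=1$ is the equicorrelated model simulated by \cite{CWWZ24}. There, the multiplier grows like $\log n$ until it reaches the order $1/\rho$, and it stays of that order for all larger $n$.
\end{example}

\begin{example}[Many contrasts of few variables]
A matrix of rank $d$ has a $(d,1)$-factor structure. By Theorem \ref{th:const}, its multiplier is at most a universal multiple of $\sqrt d$, however large $n$ is. This order is attained. Let $v_i$ run through the $n=2^d$ vectors in $\{-1,1\}^d/\sqrt d$, with equal weights. Then \eqref{eq:lambda} is $\cosh(\lambda/d)^d=e$, and $\mu_2=1/d$. Hence $\sqrt{2d}\le\lambda\le2\sqrt d$, and
$$
\kappa\asymp\sqrt d\asymp\sqrt{\log n}.
$$
Here $\max_iX_i=\sum_{l=1}^d|G_l|/\sqrt d$, where $G_l$ are the coordinates of $G$, so the smallest p-value is typically exponentially small in $d$. The logarithm of the effective number of tests for the minimum p-value is thus of order $d$. Substituting that effective number for $n$ in the correction $\log n$ would give the wrong order.
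\end{example}

\section{Conclusion}\label{sec:7}

Under a Gaussian copula, the correction that the harmonic mean p-value needs is governed by its typical size. A truncated mean at one level gives a valid multiplier at all smaller levels (Theorem \ref{th:levels}). The best multiplier for all levels lies between $1/(2\E[H])$ and $c_*/\E[H]$, and both bounds are sharp (Theorem \ref{th:mean}). One null draw therefore suffices for validity in finite samples (Corollary \ref{cor:one}). The order of the multiplier is given by $\Lambda(R,\w)$ (Theorem \ref{th:formula}), and it is bounded over all weights exactly when the statistics share a bounded number of common factors (Theorem \ref{th:const}). This agrees with the good behaviour that \cite{CWWZ24} found for Clayton copulas, which are generated by one common Gamma factor.

Two questions remain. We do not know the optimal constants in Theorem \ref{th:formula}. Moreover, the proofs use normality through the inequality $\cL S\le2S$ and Gaussian isoperimetry. It would be useful to know whether $\kappa\,\E[H]$ is also universally bounded for Student t-copulas, or for dependent chi-square tests with arbitrary degrees of freedom.

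\end{document}
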